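# Every Regular Second-Order Point Attracts El-Alem's Trust-Region Algorithm in an Equivalent Formulation of the Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem (Ref. 1) proved, under standard smoothness and regularity assumptions, that a bounded run of his trust-region algorithm for equality constrained optimization has a limit point satisfying the second-order necessary conditions. We prove a converse.

Let $x_\star$ be any second-order point, with linearly independent constraint gradients, of any problem with Lipschitz Hessians. We adjoin two variables constrained to the unit circle, and add to the objective an explicit polynomial of degree seven that vanishes on the feasible set. The algorithm then converges to a copy of $x_\star$ from an open set of starting points.

For $C^4$ data, a second reformulation preserves the feasible set, and the objective on it, up to a diffeomorphism. It gives Q-quadratic convergence to the copy of $x_\star$ from all but an arbitrarily small fraction of a fixed ball. This reformulation has Lipschitz Hessians. It is polynomial if the original problem is polynomial and $x_\star$ is a third-order point, which includes every second-order point that is a local maximizer. Consequently, no stronger intrinsic optimality property can be guaranteed, even for almost every starting point.

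**Key Words:** Equality constrained optimization, trust-region methods, successive quadratic programming, second-order point, converse theorem, domain of attraction.

## 1 Introduction

Consider the problem

$$\text{(EQ)}\qquad \min\ f(x),\qquad \text{s. t. } h(x)=0,$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and $0\le m<n$. Write $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. A feasible point $x_\star$ is *regular* if $\nabla h(x_\star)$ has full column rank. A regular point is a *second-order point* if, for some $\lambda_\star$, we have $\nabla_x\ell(x_\star,\lambda_\star)=0$ and $\nabla_x^2\ell(x_\star,\lambda_\star)$ is positive semi-definite on the null space of $\nabla h(x_\star)^T$. Adapting Ref. 2, we call it a *third-order point* if, in addition, there is a constant $C$ such that

$$f(x)\ge f(x_\star)-C\|x-x_\star\|^4\quad\text{for all feasible }x\text{ near }x_\star .$$

El-Alem (Ref. 1) showed that the algorithm of Ref. 3 has a second-order limit point. Such a point can be a degenerate saddle or a maximizer. No more can be promised for all starting points, since the algorithm does not move from a second-order point. One might expect more for *almost all* starting points. Gradient descent, for example, gains an order of optimality when a null set of starting points is discarded (Ref. 4). Also, a feasible descent method cannot converge to a strict local maximizer without landing on it exactly.

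We show that there is no such gain here. Every second-order point attracts an open set once the problem is suitably rewritten (Theorem 4.1). For $C^4$ data it can be made to attract nearly a whole neighborhood, quadratically (Theorem 4.2). In all these runs, every subproblem is strictly convex, the trust region is inactive, no step is rejected, and the penalty parameter keeps its initial value.

Sections 1.1 and 1.2 review earlier work, and Section 2 recalls the algorithm. Section 3 gives our assumptions and the two reformulations. The proofs are in Section 4, and Section 5 discusses the scope of the results. Norms are Euclidean. A subscript $k$ denotes evaluation at the $k$-th iterate, and a subscript $+$ denotes evaluation after one step.

### 1.1 Convergence to Second-Order Points

Second-order convergence of trust-region methods is classical without constraints (Refs. 5-6). For problem (EQ), it was established in Refs. 1, 7-8. Recent work gives complexity bounds for approximate second-order points (Refs. 9-10). With third derivatives, one can reach approximate third-order points (Refs. 2, 11).

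The closest negative result that we know is due to Cartis, Gould, and Toint (Ref. 11). They give an example in which a quadratic merit function satisfies fourth-order necessary conditions while the problem has a constrained maximizer. That example concerns what a merit function certifies at one point. Our results concern the iterates, hold on open sets, and apply to every second-order point.

### 1.2 Attraction to Degenerate Points

Newton's method for minimizing $x^3$ converges to the origin from every positive starting point. More generally, singular roots satisfying a regularity condition on second derivatives attract Newton's method linearly from starlike domains (Refs. 12-13). These results concern equations and do not require convex subproblems. They do not show that a minimization algorithm is attracted to a strict maximizer, or to the monkey saddle $x_1^3-3x_1x_2^2$, whose Hessian is indefinite at every $x\ne0$. The failures studied in Ref. 14 are of another kind, since their limits are not stationary.

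It is known that auxiliary variables change the behavior of Newton's method (Ref. 15), and that a parametrization can change the critical points of a problem (Ref. 16). Our reformulations preserve the order of optimality of every feasible point. They act on the algorithm only because its iterates are infeasible.

## 2 Trust-Region Algorithm

We recall the algorithm of Ref. 1 for a problem written as $\min F(w)$, s. t. $G(w)=0$. Let $L(w,\Lambda)=F(w)+\Lambda^TG(w)$. At every iterate, including the first, the multiplier is

$$\Lambda(w)=\operatorname{argmin}_\Lambda\|\nabla F(w)+\nabla G(w)\Lambda\|,$$

and $B=\nabla_w^2L(w,\Lambda)$. The stopping test is omitted.

### 2.1 Computing the Trial Steps

The trial step is $s_k=s_k^n+s_k^t$, and each component is restricted to norm at most $\Delta_k$. The component $s_k^n$ minimizes $\|G_k+\nabla G_k^Ts\|$ over the range of $\nabla G_k$. The component $s_k^t$ minimizes $(\nabla F_k+B_ks_k^n)^Ts+\frac12s^TB_ks$ over the null space of $\nabla G_k^T$.

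If $B$ is positive definite on that null space, we say that

$$\text{(QP)}\qquad \min\ \nabla F^Ts+\tfrac12s^TBs,\qquad\text{s. t. } G+\nabla G^Ts=0$$

is *strictly convex*, and we call its solution the *SQP step*. The two components are orthogonal, so an SQP step shorter than $\Delta_k$ is the trial step.

### 2.2 Testing the Steps

The merit function is Fletcher's function $\Phi=F+\Lambda^TG+r\|G\|^2$. The actual reduction is $A_k=\Phi(w_k,r_k)-\Phi(w_k+s_k,r_k)$. The predicted reduction is

$$P_k=-\nabla_wL_k^Ts_k-\tfrac12s_k^TB_ks_k^t-(\Lambda_{k+1}-\Lambda_k)^T\big(G_k+\tfrac12\nabla G_k^Ts_k\big)+r_kN_k,$$

where $N_k=\|G_k\|^2-\|G_k+\nabla G_k^Ts_k\|^2$.

The ratio $A_k/P_k$ is compared with thresholds $0<\eta_1<\dots<\eta_4<1$. Only the most favorable case will occur. If $A_k/P_k\ge\eta_4$, the step is accepted and

$$\Delta_{k+1}\ge\min\{\Delta_k,\ \max(a_2\Delta_k,\ \|s_k\|/\sqrt2)\},\tag{1}$$

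where $a_2\in(0,1)$ is a constant. Inequality (1) holds for the practical rule of Ref. 1, and for any rule that does not reduce the radius after such a step.

### 2.3 Updating the Penalty Parameter

The algorithm stores its most recent penalty parameters, all initially equal to $1$. The tentative value of $r_k$ lies between the smallest and the largest stored values. It is changed only if $P_k<r_kN_k/2$. Hence $r_k=1$ for as long as $P_k\ge N_k/2$ holds with this value.

We call an iteration *full* if (QP) is strictly convex, the first trial step is the SQP step and is shorter than $\Delta_k$, $r_k=1$, and $A_k/P_k\ge\eta_4$. A point $w_\star$ *attracts* a set $U$ if, for every $w_0\in U$, all iterations are full and $w_k\to w_\star$.

## 3 Assumptions and Reformulations

The constants of the algorithm, including $\Delta_0$, are arbitrary and fixed. We translate $x_\star$ to the origin and use the following assumptions.

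(A1) $f$ and $h$ have Lipschitz continuous second derivatives near $0$.

(A2) The origin is a regular feasible point.

(A3) The origin is a second-order point.

(A4) $f$ and $h$ are of class $C^4$ near $0$.

Let $w=(x,\xi)$, with $\xi=(u,v)\in\Re^2$. For $K\ge1$, consider

$$(\mathrm{EQ}_K)\qquad\begin{array}{ll}\min & F(w)=f(x)+K^2\omega(\xi)+\frac K2\kappa(\xi)\|x\|^2,\\[2pt] \text{s. t.} & G(w)=\big(h(x),\,Kg(\xi)\big)=0.\end{array}$$

Here $g,\omega,\kappa$ are polynomial, and $\omega$ and $\kappa$ vanish wherever $g$ does. Thus $F=f$ on the feasible set.

The last term of $F$ is meant to pull $x$ toward the origin. The difficulty is that (QP) anticipates its disappearance. The $\xi$-step $e$ satisfies $Dg[e]=-g$. If $\kappa$ is linear in $g$, then $D\kappa[e]=-\kappa$ and the pull is cancelled. If $\kappa=\|g\|^2$, the pull is reversed. We need $\kappa>0$ and $|D\kappa[e]|\ll\kappa$ along an open family of runs on which $\kappa\to0$. We give two ways to achieve this.

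Fix $\theta\in[2/3,1)$ such that $\nu=2(1-\theta)^2$ satisfies $1-\nu^2>\eta_4$.

### 3.1 First Reformulation

Let $g=u^2+v^2-1$, $\xi_\star=(0,1)$, and $Y=(1-\theta)^2g/\theta^2$. Define

$$\kappa=(1+2\theta)Y^2-2u^2Y,\qquad \omega=-\frac{u^5Y}{20\theta}+\frac{2u^3Y^2}{3(1+2\theta)}-\frac{uY^3}{2}.\tag{2}$$

For example, if $\eta_4\le0.95$, we may take $\theta=2/3$. Then

$$\kappa=\frac{g\,(7g-24u^2)}{48},\qquad \omega=\frac{ug\,(80u^2g-84u^4-35g^2)}{4480}.$$

Near $\xi_\star$, we use $(u,Y)$ as coordinates, and subscripts $u,Y$ on functions denote partial derivatives in these coordinates. Differentiating (2) gives

$$\omega_u-Y\omega_{uY}-\theta u\,\omega_{uu}=Y(Y-u^2)^2,\tag{3}$$

$$\theta u\,\kappa_u+Y\kappa_Y=2(1+2\theta)Y(Y-u^2).\tag{4}$$

On the curve $Y=u^2$, we have

$$\kappa=(2\theta-1)u^4,\qquad \omega_{uu}=\frac{2\theta-1}{\theta(1+2\theta)}\,u^5.\tag{5}$$

### 3.2 Second Reformulation

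Let $\omega=0$ and

$$g(u,v)=(u+u^2+u^3,\ v+u^2).$$

This map is a diffeomorphism of $\Re^2$, and its only zero is $\xi_\star=0$. The linearized constraints force $e$ to be the Newton step for $g=0$. Its first component is $e_1=-(u+u^2+u^3)/(1+2u+3u^2)$, and

$$u_+=\frac{u^2+2u^3}{1+2u+3u^2},\qquad g(\xi_+)=\varphi(u):=e_1^2\,(1+3u+e_1,\ 1).\tag{6}$$

Any two rational functions of one variable are algebraically dependent. Let $p$ be a nonzero real polynomial of least degree such that $p\circ\varphi\equiv0$. Since $\varphi(0)=0$, we have $p(0)=0$. We can therefore define polynomials $\hat\kappa$ and $\kappa$ by

$$\hat\kappa(y)=\int_0^1p(ty)^2\,\frac{dt}{t},\qquad \kappa=\hat\kappa\circ g.\tag{7}$$

## 4 Convergence Results

For either reformulation, write $s=(d,e)$, $s^t=(d^t,e^t)$, and $\Lambda=(\lambda,\mu)$. Set

$$\sigma=K\kappa(\xi),\qquad\bar\sigma=\min(1,\sigma),\qquad\beta=\|g(\xi)\|,\qquad\zeta=D\kappa[e]/\kappa(\xi).$$

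We work at points where

$$\kappa(\xi)>0,\qquad\|x\|\le\delta\bar\sigma,\tag{8}$$

for a small $\delta\in(0,1)$. Condition (8) implies

$$(1+\sigma)\|x\|\le2\delta\sigma,\qquad\|x\|^2\le\sigma.\tag{9}$$

The points $\xi$ and $\xi_+$ will lie in a fixed compact neighborhood of $\xi_\star$ on which $\nabla g$ has full column rank and $\|g\|\le1$. Unless stated otherwise, constants, including those in $O(\cdot)$, are independent of $K$, $\delta$, and the current point. In particular, how small $\delta$ must be never depends on $K$.

### 4.1 Intermediate Results

The first lemma shows that the $x$-variables contract when $\zeta$ is small. The contraction is stronger if (A4) holds and

$$f(x)=f(0)+\tfrac12x^THx+O(\|x\|^4),\qquad h(x)=Jx+O(\|x\|^3),\tag{10}$$

where $H$ is positive semi-definite and $J=\nabla h(0)^T$.

**Lemma 4.1.** Assume (A1)-(A3) and (8), with $\delta$ sufficiently small. Then the $xx$-block of $B$ is at least $(\sigma/2)I$ on the null space of $\nabla h(x)^T$. Moreover, there is a constant $C_0\ge1$ such that every solution of (QP) satisfies

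$$\|x_+\|\le\big(2|\zeta|+C_0\|x\|^j/\bar\sigma\big)\|x\|\tag{11}$$

with $j=1$. Under (A4) and (10), it satisfies (11) with $j=2$.

**Proof.** The constraints are separable, so $\lambda$ minimizes $\|\nabla f+\sigma x+\nabla h\,\lambda\|$. Hence

$$\lambda-\lambda_\star=O((1+\sigma)\|x\|).\tag{12}$$

The $xx$-block of $B$ is $W+\sigma I$, where $W=\nabla_x^2\ell(x,\lambda)$. The $x\xi$-block is $Kx\nabla\kappa^T$.

Let $\Pi$ be the orthogonal projector onto the null space of $\nabla h(x)^T$. It is Lipschitz in $x$. By (A3) and (12), the matrix $\Pi W\Pi$ is within $O((1+\sigma)\|x\|)$ of a positive semi-definite matrix. By (9), this distance is $O(\delta\sigma)$, which proves the first assertion.

A solution of (QP) satisfies $h+\nabla h^Td=0$ and

$$\Pi[\nabla f+\sigma x+(W+\sigma I)d+\zeta\sigma x]=0.$$

In terms of $x_+=x+d$, these equations read

$$\nabla h^Tx_+=\nabla h^Tx-h,\qquad \Pi(W+\sigma I)x_+=\Pi[Wx-\nabla_x\ell(x,\lambda_\star)-\zeta\sigma x].$$

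Taylor's theorem and (12) give

$$\nabla h^Tx-h=O(\|x\|^{1+j}),\qquad Wx-\nabla_x\ell(x,\lambda_\star)=O((1+\sigma)\|x\|^{1+j})$$

with $j=1$. Under (A4) and (10), they hold with $j=2$. Indeed, in that case $\lambda_\star=0$, $\nabla f=Hx+O(\|x\|^3)$, $\nabla^2h_i=O(\|x\|)$, and $W=H+O((1+\sigma)\|x\|^2)$.

The first equation now gives $(I-\Pi)x_+=O(\|x\|^{1+j})$. Since $W=O(1+\sigma)$, the second gives

$$\tfrac\sigma2\|\Pi x_+\|\le|\zeta|\sigma\|x\|+O((1+\sigma)\|x\|^{1+j}).$$

Because $(1+\sigma)/\sigma\le2/\bar\sigma$, inequality (11) follows. □

The next lemma reduces the acceptance test to conditions on the auxiliary variables. For a polynomial $\pi(\xi)$, put

$$[\pi]=|\pi|+|\pi_+|+|D\pi[e]|+|D\pi[e^t]|+|D^2\pi[e,e^t]|+\beta(\|\nabla\pi\|+\|\nabla\pi_+\|).$$

**Lemma 4.2.** Assume (A1)-(A3) and (8). Fix $M>0$, and suppose that the SQP step satisfies

$$|\zeta|\le M,\quad\|g_+\|\le\nu\beta,\quad\|e\|^2\le M\beta,\quad[\kappa]\le M\beta^2,\quad[\omega]\le M\delta\beta^2.\tag{13}$$

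If $\delta$ is sufficiently small, then with $r=1$ we have $P\ge N/2>0$ and $A\ge\eta_4P$.

**Proof.** Put $E=\delta K^2\beta^2$. Both $\sigma$ and $\sigma_+$ are $O(K\beta^2)$, so (8) gives

$$(1+K\beta^2)\|x\|\le\delta\sigma+\delta K\beta^2=O(E).$$

By (11), the quantities $x_+$, $d$, $d^t$, $h$, $h_+$, and $f-f_+$ are $O(\|x\|)$. By (12), applied at both points, $\lambda$, $\lambda_+$, and $W+\sigma I$ are $O(1+K\beta^2)$. At both points, (13) gives $\nabla_\xi F=O(\delta K^2\beta)$. Hence $\mu$ and $\mu_+$ are $O(\delta K\beta)$.

These bounds and (13) show that

$$F-F_+,\qquad \Lambda^TG,\qquad \Lambda_+^TG,\qquad \Lambda_+^TG_+$$

are all $O(E)$. So is every term on the right-hand sides of

$$\nabla_wL^Ts=(\nabla f+\sigma x)^Td+K^2D\omega[e]+\tfrac K2\|x\|^2D\kappa[e]-\Lambda^TG$$

and

$$\begin{aligned}s^TBs^t={}&d^T(W+\sigma I)d^t+K\,D\kappa[e]\,x^Td^t+K\,D\kappa[e^t]\,x^Td\\&+K^2D^2\omega[e,e^t]+\tfrac K2\|x\|^2D^2\kappa[e,e^t]+K\mu^TD^2g[e,e^t].\end{aligned}$$

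Since $\nabla G^Ts=-G$, we obtain

$$N=\|G\|^2,\qquad P=N+O(E),\qquad A=N-\|G_+\|^2+O(E).$$

Finally, $E\le\delta N$, and $\|G_+\|^2\le\|h_+\|^2+\nu^2K^2\beta^2\le\nu^2N+O(E)$. Also $N>0$, because $\kappa>0$ forces $g\ne0$. Thus $P/N=1+O(\delta)$ and $A/N\ge1-\nu^2-O(\delta)$. The lemma follows from $1-\nu^2>\eta_4$. □

For the first reformulation, we show that the auxiliary variables stay in the open set

$$V_\delta=\{(u,v):\ 0<u<\delta^2,\ \ v>0,\ \ |Y-u^2|<\delta u^2\}.$$

**Lemma 4.3.** Assume (A1)-(A3), and use the first reformulation. Let $\xi\in V_\delta$ and $\|x\|\le\delta\bar\sigma$, with $\delta$ sufficiently small. Then $\kappa>0$, (QP) is strictly convex, $\xi_+\in V_\delta$, and

$$e=(-\theta u,0)+O(\delta^2u),\qquad\zeta=O(\delta),\qquad\kappa_+/\kappa=(1-\theta)^4+O(\delta).\tag{14}$$

Moreover, (13) holds with a constant $M$.

**Proof.** Give $u$ weight one and $Y$ weight two. On $V_\delta$, a monomial of weight $i$ is $O(u^i)$. The polynomials $\kappa$ and $\omega$ have weights four and seven. By (5), $\kappa$ and $\omega_{uu}$ are bounded below by positive multiples of $u^4$ and $u^5$. Thus (8) holds, and (9) gives $\|x\|^2=O(Ku^4)$. It follows that

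$$F_u=K^2(\omega_u+O(u^7)),\quad YF_{uY}=K^2(Y\omega_{uY}+O(u^7)),\quad F_{uu}=K^2(\omega_{uu}+O(u^6)).\tag{15}$$

We first compute the $\xi\xi$-block $B^\xi$ of $B$. We have $\nabla_\xi F=F_u(1,0)+F_Y\nabla Y$ and $\nabla g=2\xi$. The least-squares multiplier is therefore given by

$$K\mu=-\frac{(1-\theta)^2}{\theta^2}F_Y-\frac{uF_u}{2\|\xi\|^2}.$$

Its first term cancels the contribution $F_Y\nabla^2Y$ to $B^\xi$. The vector $\tau=(1,-u/v)$ spans the null space of $\nabla g^T$, and $DY[\tau]=0$. Hence, for every $z\in\Re^2$,

$$\tau^TB^\xi z=F_{uu}z_1+F_{uY}DY[z]-\frac{uF_u}{\|\xi\|^2}\,\tau^Tz.\tag{16}$$

In particular, $\tau^TB^\xi\tau\ge c_0K^2u^5$ for a constant $c_0>0$. By Lemma 4.1, on a tangent vector $(a,t\tau)$ the quadratic form of $B$ is at least

$$\tfrac\sigma2\|a\|^2-2K|\kappa_u|\,\|x\|\,\|a\|\,|t|+c_0K^2u^5t^2.$$

By (9), $(K\kappa_u\|x\|)^2=O(\sigma K^2u^6)$. This form is therefore positive definite for small $\delta$, and (QP) is strictly convex.

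Next we compute the step. The linearized constraint gives $DY[e]=-Y$ and $e_2=-(g+2ue_1)/(2v)$. Thus $D\kappa[e]=\kappa_ue_1-Y\kappa_Y$ and $\zeta=O(1+|e_1|/u)$. By (11), $d=O((1+|e_1|/u)\|x\|)$, so

$$K\kappa_u\,x^Td=O\big(K^2u^6(u+|e_1|)\big).$$

Stationarity of (QP) in the direction $(0,\tau)$ reads

$$F_u+\tau^TB^\xi e+K\kappa_u\,x^Td=0.$$

Substituting (15) and (16), and then using (3), we find

$$\omega_{uu}\,(e_1+\theta u)=-Y(Y-u^2)^2+O\big(u^6(u+|e_1|)\big).$$

Since $Y(Y-u^2)^2=O(\delta^2u^6)$ and $u<\delta^2$, we get $e_1=-\theta u+O(\delta^2u)$ and $e_2=O(u^2)$. This is the first estimate in (14). Identity (4) then gives $D\kappa[e]=O(\delta u^4)$, which is the second.

Because $g$ is quadratic, $g_+=\|e\|^2$. Therefore

$$u_+=(1-\theta)u\,(1+O(\delta^2)),\qquad Y_+=u_+^2\,(1+O(\delta^2)).$$

For small $\delta$, this gives $\xi_+\in V_\delta$, the third estimate in (14), and $g_+/g=(1-\theta)^2+O(\delta)\le\nu$. In particular, $\|e\|^2\le\beta$.

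It remains to bound $[\kappa]$ and $[\omega]$. Along $e$ and $e^t$, the derivative of $u$ is $O(u)$ and that of $Y$ is $O(u^2)$. Also $D^2Y[e,e^t]=O(u^2)$, and $\beta$ is comparable to $u^2$. A polynomial $\pi$ of weight $i$ has $\nabla\pi=O(u^{i-2})$, so the chain rule gives $[\pi]=O(u^i)$. Hence $[\kappa]=O(\beta^2)$ and $[\omega]=O(u^7)=O(\delta\beta^2)$. □

In the second reformulation, $\zeta$ vanishes exactly from the second step on.

**Lemma 4.4.** Use the second reformulation. Let $\xi_0$ be sufficiently close to $0$, with $u_0\ne0$, and let $\{\xi_k\}$ be the Newton sequence for $g=0$. Then, for all $k\ge0$, we have $\|\xi_{k+1}\|=O(\|\xi_k\|^2)$ and $0<\kappa_k\le1$, and (13) holds with a constant $M$. Moreover, there is a constant $c_1\in(0,1]$ such that

$$\zeta_k=0,\qquad\kappa_{k+1}\ge c_1\kappa_k^2\qquad\text{for all }k\ge1.\tag{17}$$

**Proof.** Quadratic convergence holds because $\nabla g(0)=I$. By (6), $u_k\ne0$ for all $k$.

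The ratio of the components of $\varphi$ is $1+2u+O(u^2)$. Hence no nonzero linear form vanishes identically on $\varphi$. If $p$ vanished on a line through the origin, we could divide it by a linear form and contradict the minimality of its degree. Thus $\hat\kappa(y)>0$ for $y\ne0$.

From (7), $y^T\nabla\hat\kappa(y)=p(y)^2$. Since $Dg[e]=-g$, we obtain

$$\zeta=-p(g(\xi))^2/\hat\kappa(g(\xi)).$$

The functions $t\mapsto p(ty)$ lie in a finite-dimensional space of polynomials vanishing at $0$. On this space the integral in (7) is the square of a norm, and evaluation at $t=1$ is a bounded functional. Hence $\zeta$ is bounded. For $k\ge1$, we have $g(\xi_k)=\varphi(u_{k-1})$, so $\zeta_k=0$.

The remaining conditions in (13) follow from

$$\omega=0,\quad e^t=0,\quad e=O(\beta),\quad g_+=O(\beta^2),\quad \kappa=O(\beta^2),\quad \nabla\kappa=O(\beta).$$

Finally, the rational function $\hat\kappa(\varphi(u))$ vanishes at $0$ and is positive elsewhere. Near $0$ it is therefore comparable to $|u|^i$ for some integer $i$. For $k\ge1$, then, $\kappa_k$ is comparable to $|u_{k-1}|^i$. By (6), $u_k$ is comparable to $u_{k-1}^2$, and (17) follows. □

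The last lemma removes the cubic terms that obstruct (10). It is a finite-order form of the classical splitting argument of Morse theory.

**Lemma 4.5.** Assume (A2)-(A4). There are a polynomial diffeomorphism $T$ of $\Re^n$, with $T(0)=0$ and $DT(0)=I$, and a polynomial map $q$, such that $\tilde h=h\circ T$ and $\tilde f=f\circ T+q^T\tilde h$ satisfy

$$\tilde f(x)=f(0)+\tfrac12x^THx+c(x)+O(\|x\|^4),\qquad\tilde h(x)=Jx+O(\|x\|^3).$$

Here $H$ is positive semi-definite and $c$ is a cubic form. If the origin is a third-order point, we can take $c=0$.

**Proof.** For a homogeneous quadratic map $Q$, let $T_Q(x)=x+Q(x)+R\|x\|^2x$. For large $R$, the symmetric part of its Jacobian is at least $I/2$ everywhere. Hence $T_Q$ is a diffeomorphism of $\Re^n$.

We modify $f$ and $h$ in stages, keeping their names. First replace $f$ by $\ell(\cdot,\lambda_\star)$, so that $\nabla f(0)=0$. Next choose $Q$ with $JQ(x)=-\frac12D^2h(0)[x,x]$, and compose $f$ and $h$ with $T_Q$. Now $h(x)=Jx+O(\|x\|^3)$.

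Let $f_3$ be the cubic Taylor polynomial of $f$, and let $\Pi_0$ be the orthogonal projector onto the null space of $J$. The polynomial $f_3(x)-f_3(\Pi_0x)$ has only quadratic and cubic terms, and it vanishes when $Jx=0$. It therefore equals $q_1(x)^TJx$ for a polynomial map $q_1$ with $q_1(0)=0$. After replacing $f$ by $f-q_1^Th$, we have $f(x)=f_3(\Pi_0x)+O(\|x\|^4)$. This is the required expansion, with $H=\Pi_0H\Pi_0$ and $c=c\circ\Pi_0$. Our operations preserve the second-order conditions, so $H$ is positive semi-definite.

Suppose that the origin is a third-order point, and let $Ha=0$. There is a feasible curve $x(t)=t\Pi_0a+O(t^3)$, and along it $f=f(0)+t^3c(a)+O(t^4)$. Taking both signs of $t$ gives $c(a)=0$. Thus $c$ vanishes on the null space of $H$, and so $c(x)=(Hx)^TQ_1(x)$ for a homogeneous quadratic map $Q_1$. Replacing $Q_1$ by $\Pi_0Q_1$, we may assume $JQ_1=0$. Composition with $T_{-Q_1}$ then removes $c$ and preserves the expansion of $h$. □

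### 4.2 Main Results

The first theorem characterizes second-order points by attraction. The polynomials it uses do not depend on $f$ or $h$.

**Theorem 4.1.** Assume (A1)-(A2). Apply the algorithm to $(\mathrm{EQ}_K)$ with the first reformulation and any $K\ge1$. Then $(0,\xi_\star)$ attracts a nonempty open set if and only if the origin is a second-order point of (EQ). In that case there is $\delta>0$, independent of $K$, such that $(0,\xi_\star)$ attracts

$$U=\{(x,\xi):\ \xi\in V_\delta,\ \ \|x\|<\delta\min(1,K\kappa(\xi))\}.$$

**Proof.** Suppose that a run of full iterations converges to $(0,\xi_\star)$. Then $s_k\to0$, and we may pass to the limit in the first-order and second-order optimality conditions of (QP). At the limit, $x=0$ and $\kappa=0$. The $x$-blocks of these conditions are then exactly (A3).

Conversely, assume (A3) and take $\delta$ small. We first study the iteration that always takes the SQP step. At a point of $U$, Lemmas 4.1 and 4.3 give $\xi_+\in V_\delta$ and $\|x_+\|=O(\delta)\|x\|$. For small $\delta$, we therefore have

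$$\|x_+\|\le\tfrac12(1-\theta)^4\|x\|,\qquad\bar\sigma_+\ge\tfrac12(1-\theta)^4\bar\sigma.$$

Hence $U$ is invariant and $x_k\to0$. By (14), $u_k\to0$, so $\xi_k\to\xi_\star$. Since $1-\theta\le1/3$, the same estimates give $\|d_{k+1}\|\le\|d_k\|/2$ and $\|e_{k+1}\|\le\|e_k\|/2$. Thus

$$0<\|s_{k+1}\|\le\|s_k\|/2.$$

We now show that the algorithm generates this sequence. We have $\|s_0\|=O(\delta)<\Delta_0$ for small $\delta$. Suppose that all iterations before $k$ are full and that $\|s_k\|<\Delta_k$. Then $s_k$ is the trial step, and iteration $k$ is full by Lemmas 4.2 and 4.3. By (1),

$$\Delta_{k+1}\ge\|s_k\|/\sqrt2>\|s_{k+1}\|.$$

This completes the induction. □

In Theorem 4.1, the feasible set acquires a circle as a factor, and $U$ is thin near the limit. The second reformulation removes both features.

Take $T,\tilde f,\tilde h,c$ from Lemma 4.5, and $g,\kappa$ from Section 3.2. Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $y\in\Re^2$, put

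$$\Psi(x,y)=\chi(\|x\|^2/\|y\|^2)\,c(x),\qquad \Psi(x,0)=0.$$

The function $\Psi$ is smooth away from the origin and positively homogeneous of degree three. It therefore has Lipschitz second derivatives. Consider

$$(\widetilde{\mathrm{EQ}}_K)\qquad\begin{array}{ll}\min & \tilde f(x)-\Psi(x,Kg(\xi))+\frac K2\kappa(\xi)\|x\|^2,\\[2pt] \text{s. t.} & \tilde h(x)=0,\quad Kg(\xi)=0.\end{array}$$

The map $(x,0)\mapsto T(x)$ carries the feasible set of this problem onto that of (EQ) and preserves the objective. At a third-order point we take $c=0$, so $\Psi=0$. The new problem is then polynomial whenever (EQ) is.

**Theorem 4.2.** Assume (A2)-(A4). There is $\alpha>0$ with the following property. For every $\varepsilon\in(0,\alpha)$, there is $K_0$ such that, for all $K\ge K_0$, the origin of $(\widetilde{\mathrm{EQ}}_K)$ attracts

$$\{w=(x,u,v):\ \|w\|<\alpha,\ \ |u|>\varepsilon\},$$

and the convergence is Q-quadratic.

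**Proof.** Suppose first that $c=0$. The problem is then $(\mathrm{EQ}_K)$ for data satisfying (10), so (11) holds with $j=2$. The null space of $\nabla G^T$ has no $\xi$-component. By Lemma 4.1, (QP) is therefore strictly convex wherever (8) holds. Fix $\delta$ small enough for Lemmas 4.1 and 4.2, and such that

$$C_0\delta^2\le\min(1/8,\ c_1).$$

Again we first study the iteration that always takes the SQP step, and we show that (8) holds for all $k$. The sequence $\{\xi_k\}$ is independent of $x_0$ and $K$. Take $\alpha$ small enough for Lemma 4.4. The values $\kappa_0$ and $\kappa_1$ are bounded away from zero on the compact set $\|\xi_0\|\le\alpha$, $|u_0|\ge\varepsilon$. By (17), there is $b>0$, depending on $\varepsilon$, such that

$$\kappa_k\ge\exp(-b\,2^k)\qquad\text{for all }k\ge0.$$

Choose $k_0\ge1$ such that $2^{-3^{k_0-1}}\le\delta\exp(-b\,2^{k_0})$, and put $K_0=\exp(b\,2^{k_0})$. For $K\ge K_0$, we have $\bar\sigma_k=1$ for all $k\le k_0$.

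Since $\zeta_0$ is bounded, (11) gives $\|x_1\|=O(\alpha)$. We take $\alpha$ so small that $\|x_0\|\le\delta$ and $\|x_1\|\le\delta$. This choice does not depend on $\varepsilon$ or $K$. For $1\le k<k_0$, (11) and (17) give $\|x_{k+1}\|\le C_0\|x_k\|^3$. Thus (8) holds up to index $k_0$, and

$$\|x_{k_0}\|\le\big(\sqrt{C_0}\,\delta\big)^{3^{k_0-1}}\le2^{-3^{k_0-1}}\le\delta\kappa_{k_0}.$$

Now let $k\ge k_0$ and suppose that $\|x_k\|\le\delta\kappa_k$. Since $\bar\sigma_k\ge\kappa_k$, condition (8) holds at index $k$, and

$$\|x_{k+1}\|\le C_0\|x_k\|^3/\kappa_k\le C_0\delta^3\kappa_k^2\le\delta\kappa_{k+1}.$$

By induction, (8) holds for all $k$.

For every $k\ge1$, inequalities (8) and (11) now give

$$\|x_{k+1}\|\le C_0\delta\|x_k\|^2\le\|x_k\|/8.$$

Together with Lemma 4.4, this proves Q-quadratic convergence. For small $\alpha$, it also gives $0<\|s_{k+1}\|\le\|s_k\|/2$ for $k\ge1$. The steps $s_0$ and $s_1$ are $O(\alpha)$, so we may assume that both are shorter than $a_2\Delta_0$.

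By Lemmas 4.2 and 4.4, the first iteration is full, and (1) gives $\Delta_1\ge a_2\Delta_0>\|s_1\|$. From there on, the induction in the proof of Theorem 4.1 shows that all iterations are full.

If $c\ne0$, apply what we have proved to $\tilde f-c$ and $\tilde h$. Since $\kappa=O(\beta^2)$ and $\alpha$ is small, every iterate satisfies

$$\|x_k\|\le\delta K\kappa_k<K\|g(\xi_k)\|.$$

Hence $\Psi(x,Kg(\xi))=c(x)$ in a neighborhood of every iterate. All trial points are iterates, so the algorithm produces the same run on $(\widetilde{\mathrm{EQ}}_K)$. □

In both theorems, the iterates and trial points stay in a small ball. On that ball the data have Lipschitz second derivatives, the constraint gradients are uniformly independent, and the null space has a continuous orthonormal basis. These runs therefore satisfy all the assumptions made in Ref. 1.

Call a property of feasible points *intrinsic* if it is preserved by diffeomorphisms between feasible sets that preserve the objective. Examples are being a third-order point, being a local minimizer, and not being a strict local maximizer.

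**Corollary 4.1.** Let $\mathcal P$ be an intrinsic property. Suppose that, for every problem and almost every starting point whose run is bounded and satisfies the assumptions of Ref. 1, some limit point has $\mathcal P$. Then every second-order point of every $C^4$ problem has $\mathcal P$.

**Proof.** By Theorem 4.2, the copy of such a point in $(\widetilde{\mathrm{EQ}}_K)$ is the only limit point of the runs from a set of positive measure. The copy therefore has $\mathcal P$, and so does the original point. □

For example, Theorem 4.1 applies to the monkey saddle with $K=1$. It gives a polynomial problem in four variables, with one constraint, in which the saddle attracts an open set through strictly convex subproblems.

As a second example, let $f(x)=-(1-x_n)^2$ on the unit sphere. There $f(x)=-\|x-x_\star\|^4/4$, where $x_\star$ is the north pole. The pole is thus a third-order point and the unique global maximizer. Theorem 4.2 gives a polynomial formulation in which it attracts 99 percent of a ball around it, Q-quadratically.

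## 5 Concluding Remarks

Theorem 4.2 of Ref. 1 guarantees a second-order limit point, and Corollary 4.1 shows that this is the strongest intrinsic conclusion available, even for almost every starting point. The runs we construct consist of undamped SQP steps with least-squares multipliers. The same limits are therefore reached by that local method, and by any globalization that accepts these steps. A safeguard that is invoked only after a rejected step, or only when the reduced Hessian has negative curvature, would never be used.

Our reformulations depend on the point $x_\star$, and a second-order point that is not a local minimizer is necessarily degenerate. The results limit what a general convergence theorem can assert, and they do not describe generic problems.

One question remains open. For a second-order point that is not a third-order point, our polynomial reformulation adds a degree of freedom, while the reformulation that preserves the feasible set has only Lipschitz second derivatives. We do not know whether such a point can always be made to attract an open set by a polynomial reformulation that preserves the feasible set.
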